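# Minimax Dynamic Regret for Online Tracking of Structural Equation Model Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-varying topology of a structural equation model (SEM) can be tracked by following the minimizer of an exponentially weighted lasso criterion. Zaman, Lopez Ramos and Beferull-Lozano bounded the dynamic regret of a proximal gradient tracker by a multiple of the path length, with a coefficient that grows at least as $n^3$ in the window length $n$. This paper determines the optimal coefficient under the same assumptions. Its order is $n^{3/2}$ for their algorithm and $n^{1/2}$ for the best online algorithm. The latter is attained with at most $\lceil2\sqrt n\rceil$ gradient steps per frame, whatever the condition number. The same method has a guarantee that is independent of the path length; for persistently exciting data and forgetting factor $\gamma$, it reads $O((1-\gamma)T+\log T)$. Under mild conditions, lower bounds match these results up to absolute constants.

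## I. Introduction

The dependencies among a set of time series are conveniently described by a graph, which usually has to be learned from data [1]. SEMs are a common tool for this task, since their exogenous inputs help to determine edge directions.

When the graph evolves, it can be estimated through a dynamic SEM and an exponentially weighted least-squares criterion with an $\ell_1$ penalty [2]. The dynamic regret of online proximal gradient descent on this criterion is bounded in [3] by a constant times the path length of the minimizers. That constant is quadratic in the condition number and inversely proportional to $1-\gamma$, and no lower bound is given. The argument is the contraction analysis of [4], [5], which is also applied to autoregressive models in [6].

Sharper results are known for general losses. Strong convexity can be dispensed with if the gradients vanish at the minimizers or if each loss is minimized exactly [7]. Several gradient steps per round give bounds in terms of the squared path length or the function variation [8], [9]. Acceleration improves the tracking error under bounded function variation [10]. The path-length coefficients in [4]–[9] involve the Lipschitz or smoothness constant of the *whole* criterion, which grows with the window. The discounted regression bounds in [11], [12] concern a different quantity, the regret in the instantaneous losses.

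This paper establishes three results. Theorem 1 replaces the constant of [3] by a much smaller one, for the same algorithm. Theorem 2 gives an algorithm whose regret depends on the smoothness of a *single frame* and remains controlled when the path length is large or $\gamma=1$. Theorem 3 shows that the first bound is tight for the algorithm of [3], and that the second is minimax optimal.

Sec. II presents the model and the algorithms, and Sec. III contains the theorems and their proofs. Sec. IV evaluates the constants, and Sec. V concludes.

## II. Model and Problem Formulation

A network of $N\ge2$ nodes is exposed to $C$ contagions. In frame $t$, the observations $Y^t\in\mathbb R^{N\times C}$ follow the dynamic SEM [2]
$$Y^t=A^tY^t+B^tX+E^t .$$
Here $A^t$ is an adjacency matrix with zero diagonal, $B^t$ is diagonal, $X$ holds the known exogenous inputs, and $E^t$ is an arbitrary error.

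The estimation criterion of [2], [3] separates across nodes, so a node $i$ is fixed throughout. Let $y_t,x_i\in\mathbb R^C$ be the $i$-th rows of $Y^t$ and $X$. Let $Z_t\in\mathbb R^{N\times C}$ consist of the other rows of $Y^t$, denoted $Y^t_{-i}$, followed by $x_i^\top$. The unknown is $v=(a,b_{ii})\in\mathbb R^N$, where $a\in\mathbb R^{N-1}$ collects the incoming edge weights. For $\gamma\in(0,1]$ and $\lambda\ge0$, define
$$\ell_t(v)=\tfrac12\|y_t-Z_t^\top v\|^2,\qquad f_t=\sum_{\tau=1}^t\gamma^{t-\tau}\ell_\tau,\qquad \Omega(v)=\lambda\|a\|_1,\qquad h_t=f_t+\Omega .$$
With $\mu=1-\gamma$ and $h_0=\Omega$,
$$h_t=\gamma h_{t-1}+\ell_t+\mu\Omega. \tag{1}$$
The gradient is $\nabla f_t(v)=\Phi_tv-r_t$, where $\Phi_t=\gamma\Phi_{t-1}+Z_tZ_t^\top$ and $r_t=\gamma r_{t-1}+Z_ty_t$ start from zero. The window length is $n_t=1+\gamma n_{t-1}$ with $n_0=0$. For a horizon $T$, write $n=n_T\le\min\{T,1/\mu\}$.

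Norms are Euclidean or spectral, and $\|u\|_\Phi^2=u^\top\Phi u$.

### A. Proximal online gradient algorithm

Let $\mathrm{prox}^\alpha(w)=\arg\min_u\{\Omega(u)+\|u-w\|^2/(2\alpha)\}$, which soft-thresholds the first $N-1$ entries of $w$. **Algorithm 1**, the method of [3], is
$$v_1=0,\qquad v_{t+1}=\mathrm{prox}^\alpha\big(v_t-\alpha\nabla f_t(v_t)\big),\qquad 0<\alpha\le1/L_f .$$

### B. Anchored online algorithm

The second method approximately minimizes $h_t+\frac M2\|\cdot-z_t\|^2$, where $z_t$ is an anchor and $M$ bounds the curvature of one frame. Its inner loop is the similar-triangles form of Nesterov's method [13]. Keeping the anchor separate from the estimate is borrowed from gradient sliding [14]. The constants $M$, $L_f$ and $\beta_t$ are specified in Sec. III.

**Algorithm 2.** Set $v_1=z_1=0$. For $t=1,2,\dots$:

1. Receive $Y^t$ and update $\Phi_t$, $r_t$ and $n_t$.
2. Set $L_t=\min\{L_f,Mn_t\}$ and $J=\lceil2\sqrt{L_t/M}\rceil$.
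3. Set $\Gamma_j=j^2/J^2$, $\pi_j=\Gamma_j-\Gamma_{j-1}$ and $\sigma_j=M+(M+\beta_t)\Gamma_j$.
4. Starting from $w_0=\bar w_0=z_t$ and $k_0=Mz_t$, compute for $j=1,\dots,J$
$$\begin{aligned}
\xi_j&=(\Gamma_{j-1}\bar w_{j-1}+\pi_jw_{j-1})/\Gamma_j,\\
k_j&=k_{j-1}+\pi_j\big(Mz_t+\beta_t\xi_j-\nabla f_t(\xi_j)\big),\\
w_j&=\mathrm{prox}^{\Gamma_j/\sigma_j}(k_j/\sigma_j),\\
\bar w_j&=(\Gamma_{j-1}\bar w_{j-1}+\pi_jw_j)/\Gamma_j .
\end{aligned}$$
5. Set $v_{t+1}=\bar w_J$ and $z_{t+1}=w_J$.

Each of the $J\le\lceil2\sqrt{n_t}\rceil$ inner steps costs $O(N^2)$ operations. For comparison, the update of $\Phi_t$ in either algorithm costs $O(N^2C)$.

## III. Dynamic Regret Analysis

An online algorithm chooses $v_t$, possibly at random, before seeing $Y^t$. Let $v_t^\star$ minimize $h_t$, and put $h_t^\star=h_t(v_t^\star)$ and $g_t=h_t-h_t^\star$. The dynamic regret of node $i$ and the path length, including the initial error, are
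$$R=\sum_{t=1}^Tg_t(v_t),\qquad P=\|v_1^\star\|+\sum_{t=2}^T\|v_t^\star-v_{t-1}^\star\| .$$
The regret of the network is the sum of $R$ over the nodes. The following assumptions are made for node $i$ and $t\le T$.

- **A1.** *Bounded process:* the squared entries of $Y^t$ and $X$ are at most $B_{xy}$.
- **A2.** *Strong convexity:* $\Phi_t\succeq\beta_tI$, where $\beta_t>0$ is nondecreasing and $\beta_t/n_t$ is nonincreasing.
- **A3.** *Lipschitz smoothness:* $\Phi_t\preceq L_fI$.

The *constant profile* $\beta_t=\beta$ gives the assumptions of [3], apart from a bound on the increments of $v_t^\star$ that is not needed here. The *growing profile* $\beta_t=\beta n_t$ expresses persistent excitation. Define
$$H=B_{xy}C,\qquad M=\min\{L_f,NH\},\qquad D_t=\sqrt{\frac{Hn_t}{\beta_t}},\qquad D=D_T,\qquad V=\sum_{t=1}^T\frac H{\beta_t}.$$
In this notation, the theorem of [3] states, for the constant profile and $\gamma<1$, that Algorithm 1 has
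$$R\le D_hP,\qquad D_h=\frac1{\alpha\beta}\Big(\frac{H\sqrt N}{\mu}\Big(1+\frac{L_f}\beta\Big)+\lambda\sqrt{N-1}\Big). \tag{2}$$

Some elementary facts are used repeatedly. We have $\|y_t\|^2\le H$, $\|Z_t\|^2\le M$ and $\beta_tI\preceq\Phi_t\preceq L_tI$. In particular, $\beta_t\le Mn_t$. Moreover, $D_t$ is nondecreasing and $\beta_{t+1}\le2\beta_t$. Since $f_t$ is quadratic and $\Omega$ is convex,
$$g_t(u)\ge\tfrac12\|u-v_t^\star\|_{\Phi_t}^2,\qquad 0\le2h_t^\star\le2h_t(0)\le Hn_t=\beta_tD_t^2 . \tag{3}$$
Taking $u=0$ gives $\|v_t^\star\|\le D_t$.

Put $\epsilon_t=g_t(v_{t+1})$, $p_t=\|z_t-v_t^\star\|$ and $q_t=\|z_{t+1}-v_t^\star\|$, where $z_t=v_t$ for Algorithm 1. Since $p_1=\|v_1^\star\|$ and $p_t\le q_{t-1}+\|v_t^\star-v_{t-1}^\star\|$,
$$\sum_{t=1}^T(p_t-q_t)\le P. \tag{4}$$

**Theorem 1.** *Under A1–A3, for every $\lambda\ge0$ and $\gamma\in(0,1]$, Algorithm 1 satisfies*
$$R\le\frac{5D}\alpha\,P .$$

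*Proof.* The point $v_{t+1}$ minimizes the $1/\alpha$-strongly convex function
$$u\mapsto h_t(u)-\tfrac12\|u-v_t\|_{\Phi_t}^2+\tfrac1{2\alpha}\|u-v_t\|^2,$$
which majorizes $h_t$. Hence, for all $u$,
$$h_t(v_{t+1})-h_t(u)+\tfrac12\|v_t-u\|_{\Phi_t}^2\le\tfrac1{2\alpha}\big(\|v_t-u\|^2-\|v_{t+1}-u\|^2\big).$$
For $u=0$, this gives $\|v_{t+1}\|^2\le(1-\alpha\beta_t)\|v_t\|^2+\alpha\beta_tD^2$. Thus $\|v_t\|\le D$ and $p_t\le2D$.

For $u=v_t^\star$, it gives $q_t\le p_t$ and
$$S_t^2:=2\epsilon_t+\|v_t-v_t^\star\|_{\Phi_t}^2\le2p_t(p_t-q_t)/\alpha .$$
Because $S_t\ge\sqrt{\beta_t}\,p_t$, it follows that $\sqrt{\beta_t}\,S_t\le2(p_t-q_t)/\alpha$.

The Cauchy–Schwarz inequality gives $|\nabla f_t(u)^\top w|\le\sqrt{2f_t(u)}\,\|w\|_{\Phi_t}$. By (3), $2f_t(v_t^\star)\le\beta_tD^2$ and $\|v_t-v_{t+1}\|_{\Phi_t}\le\sqrt2S_t$. Expanding $f_t$ around $v_t^\star$ therefore yields
$$\epsilon_t+f_t(v_t)-f_t(v_{t+1})\le\tfrac12S_t^2+\sqrt{2\beta_t}\,DS_t\le(2+2\sqrt2)\frac D\alpha(p_t-q_t).$$
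The left side equals $g_t(v_t)-\Omega(v_t)+\Omega(v_{t+1})$. The regularizer telescopes, as in [15], and $\Omega(v_1)=0$. Summing and applying (4) completes the proof. ∎

**Remarks.** For either profile, inspecting the rank of $\Phi_1$ and the last diagonal entry of $\Phi_t$ shows that A1–A3 force
$$C\ge N,\qquad \beta\le H,\qquad L_f\ge\beta n. \tag{5}$$
Theorem 1 thus improves (2) by a factor of at least $\sqrt N(1+L_f/\beta)D/5\ge\sqrt N\,n^{3/2}/5$, and it removes the dependence on $\lambda$. For $\lambda=0$, a bound of this order can also be obtained from the argument of [7], which relies on $\nabla f_t(v_t^\star)=0$.

The next result replaces $1/\alpha$, which grows with the window, by $M\le NH$.

**Theorem 2.** *Under A1–A3, for every $\lambda\ge0$ and $\gamma\in(0,1]$, Algorithm 2 satisfies*
$$R\le\min\{\,31\,MDP,\ \ 196\,MV,\ \ 5\,HnT\,\}. \tag{6}$$

*Proof.* **Step 1: one frame.** Let $s_t=\|v_{t+1}-z_t\|$ and $\delta_t=\epsilon_t+\frac M2s_t^2$. We first show that, for all $u$,
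$$\delta_t+\Big(M+\frac{\beta_t}2\Big)\|z_{t+1}-u\|^2\le g_t(u)+M\|z_t-u\|^2. \tag{7}$$
The argument uses the estimate sequence of [13]. Put $F=h_t+\frac M2\|\cdot-z_t\|^2$ and
$$F_j(u)=f_t(\xi_j)+\nabla f_t(\xi_j)^\top(u-\xi_j)+\tfrac{\beta_t}2\|u-\xi_j\|^2+\Omega(u)+\tfrac M2\|u-z_t\|^2 .$$
Then $F_j\le F\le F_j+\frac{L_t}2\|\cdot-\xi_j\|^2$. The function $\psi_j=\frac M2\|\cdot-z_t\|^2+\sum_{l\le j}\pi_lF_l$ is $\sigma_j$-strongly convex, and its minimizer is $w_j$. Since $\pi_j^2/\Gamma_j\le4/J^2\le M/L_t$,
$$L_t\pi_j^2\le\Gamma_j\sigma_{j-1}. \tag{8}$$

We claim that $\psi_j(w_j)\ge\Gamma_jF(\bar w_j)$, which is clear for $j=0$. If it holds for $j-1$, then
$$\begin{aligned}
\psi_j(w_j)&\ge\Gamma_{j-1}F_j(\bar w_{j-1})+\pi_jF_j(w_j)+\tfrac{\sigma_{j-1}}2\|w_j-w_{j-1}\|^2\\
&\ge\Gamma_j\Big(F_j(\bar w_j)+\tfrac{L_t}2\|\bar w_j-\xi_j\|^2\Big)\ge\Gamma_jF(\bar w_j).
\end{aligned}$$
The second inequality uses convexity, (8), and $\bar w_j-\xi_j=(\pi_j/\Gamma_j)(w_j-w_{j-1})$. As $\Gamma_J=1$,
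$$F(\bar w_J)+\tfrac{\sigma_J}2\|u-w_J\|^2\le\psi_J(u)\le F(u)+\tfrac M2\|u-z_t\|^2,$$
which is (7).

Three choices of $u$ in (7) will be used. For $u=0$, induction and telescoping with (3) give
$$\|z_{t+1}\|\le D_t,\qquad \sum_{t\le k}\delta_t\le\frac H2\sum_{t\le k}n_t\quad(k\le T). \tag{9}$$
For $u=v_t^\star$, we get $\delta_t+\frac{\beta_t}2q_t^2\le M(p_t^2-q_t^2)$, so $q_t\le p_t\le2D$. Consequently,
$$\sum_t\delta_t\le4MDP,\qquad s_t^2\le\Big(2+\frac{4M}{\beta_t}\Big)(p_t-q_t)^2 . \tag{10}$$
The first inequality follows from (4). The second follows from $2Mq_t(p_t-q_t)-\frac{\beta_t}2q_t^2\le2M^2(p_t-q_t)^2/\beta_t$.

For $u=v_{t+1}$, we get $\|z_{t+1}-v_{t+1}\|\le s_t/\sqrt2$. With $s_0=0$, the movement $d_t=\|v_{t+1}-v_t\|$ therefore satisfies
$$d_t\le s_t+s_{t-1}/\sqrt2,\qquad \sum_td_t^2\le3\sum_ts_t^2. \tag{11}$$

**Step 2: reduction to the newest loss.** This step is a discounted and inexact form of the be-the-leader argument [16]. By (1), with $\epsilon_0=0$,
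$$g_t(v_t)=\epsilon_t+h_t(v_t)-h_t(v_{t+1})\le\epsilon_t+\gamma\epsilon_{t-1}+\ell_t(v_t)-\ell_t(v_{t+1})+\mu\big(\Omega(v_t)-\Omega(v_{t+1})\big).$$
Summing gives
$$R\le2\sum_t\epsilon_t+\sum_t\big(\ell_t(v_t)-\ell_t(v_{t+1})\big).$$
Let $\rho_t=\|y_t-Z_t^\top v_t^\star\|$. By (3) and $Z_tZ_t^\top\preceq\Phi_t$, we have $\|y_t-Z_t^\top v_{t+1}\|\le\rho_t+\sqrt{2\epsilon_t}$. Hence
$$\ell_t(v_t)-\ell_t(v_{t+1})\le\tfrac M2d_t^2+\sqrt Md_t(\rho_t+\sqrt{2\epsilon_t})\le Md_t^2+\epsilon_t+\sqrt M\rho_td_t .$$
Together with (11), this yields
$$R\le6\sum_t\delta_t-3\sum_t\epsilon_t+U,\qquad U=\sqrt M\sum_t\rho_td_t. \tag{12}$$

**Step 3: the first and third bounds.** By (3), $\rho_t^2\le Hn_t\le\beta_tD^2$. Also $\rho_t\le\sqrt H+\sqrt MD\le2\sqrt MD$, because $H\le\beta_1D^2\le MD^2$. Thus $\rho_t^2$ and, for $t<T$, $\rho_{t+1}^2/2$ are at most $D^2\min\{\beta_t,4M\}$. By (11), (10) and (4),
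$$U\le2\sqrt MD\sum_t\sqrt{\min\{\beta_t,4M\}}\;s_t\le2\sqrt{12}\,MD\sum_t(p_t-q_t)\le7MDP .$$
Substituting this and (10) into (12) gives $R\le31MDP$.

Alternatively, $U\le\frac12\sum_t(Md_t^2+\rho_t^2)\le3\sum_t\delta_t+HnT/2$. Then (9) and (12) give $R\le5HnT$.

**Step 4: the second bound.** The changes of the criterion are charged to the energy of the data. Let $m_t=h_t^\star-\gamma h_{t-1}^\star$. By (1),
$$m_t\ge\rho_t^2/2,\qquad \gamma g_{t-1}\le g_t+m_t,$$
and, for every $k\le T$,
$$\sum_{t\le k}m_t=h_k^\star+\mu\sum_{t<k}h_t^\star\le h_k(0)+\mu\sum_{t<k}h_t(0)=\sum_{t\le k}\ell_t(0)\le\frac{Hk}2 .$$
Since $1/\beta_t$ is nonincreasing, summation by parts gives
$$\sum_tm_t/\beta_t\le V/2. \tag{13}$$

The sequence $(n_t-1)\beta_t$ is nondecreasing and starts at zero. Let $k\le T$ be the last frame in which it is below $4M$. For $t\le k$ we have $n_t\beta_t\le8M$; when $n_t<2$, this follows from $\beta_t\le Mn_t$. By (9), $\sum_{t\le k}\delta_t\le4MV$.

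For the remaining frames, consider the potential
$$\Psi_t=\max_u\big\{\|z_{t+1}-u\|^2-4g_t(u)/\beta_t\big\}.$$
By (3), $0\le\Psi_t\le2q_t^2$. Hence $\Psi_k\le8D_k^2\le8V$, by (9) and $n_k\le k$.

Let $t>k$. Then $n_t\ge2$, since $4M\le(n_t-1)n_tM$. By A2, $\gamma\beta_{t-1}\ge\beta_t(n_t-1)/n_t$, and so
$$\frac1{\gamma\beta_{t-1}}\le\min\Big\{\frac1{\beta_t}+\frac1{4M},\ \frac2{\beta_t}\Big\}.$$
It follows that, for all $u$,
$$\|z_t-u\|^2\le\Psi_{t-1}+\frac{4(g_t(u)+m_t)}{\gamma\beta_{t-1}}\le\Psi_{t-1}+\Big(\frac4{\beta_t}+\frac1M\Big)g_t(u)+\frac{8m_t}{\beta_t}.$$
Inserting this into (7) and dividing by $M$ gives
$$\frac{\delta_t}M+\Big(1+\frac{\beta_t}{2M}\Big)\Big(\|z_{t+1}-u\|^2-\frac{4g_t(u)}{\beta_t}\Big)\le\Psi_{t-1}+\frac{8m_t}{\beta_t}.$$
Maximize over $u$, sum over $t>k$, and use (13). The result is $\sum_{t>k}\delta_t\le12MV$, so $\sum_t\delta_t\le16MV$.

Finally, (3) gives $\beta_td_t^2\le4(g_t(v_t)+\epsilon_t)$. By (13),
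$$U\le\sum_t\Big(\frac{\beta_td_t^2}8+\frac{2M\rho_t^2}{\beta_t}\Big)\le\frac R2+\frac12\sum_t\epsilon_t+2MV .$$
Then (12) yields $R/2\le98MV$. ∎

**Remarks.** For the constant profile, $MV=MD^2T/n$. The function variation used in [9], taken over the ball of radius $D$, can be of order $MD^2T$, which is $n$ times larger.

For the growing profile, $1/n_t=\mu+\gamma^t/n_t\le\mu+1/t$, so
$$R\le\min\Big\{31M\sqrt{H/\beta}\;P,\ \ 196\,\frac{MH}\beta\big((1-\gamma)T+1+\log T\big)\Big\}. \tag{14}$$
The path-length coefficient is now independent of $\gamma$. For $\gamma=1$, where (2) is infinite, the regret is logarithmic.

The proof remains valid for any larger value of $M$. A budget of $J$ steps per frame therefore gives (6) with $\max\{M,4L_f/J^2\}$ in place of $M$.

The last theorem provides the lower bounds. Its conditions on $C$, $\beta$ and $L_f$ are the necessary conditions (5), up to one extra contagion and a constant factor.

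**Theorem 3.** *Let $C>N$, $512\beta\le\min\{H,L_f/n\}$, $\lambda\sqrt N\le\beta D/20$ and $\bar P\ge6D$. Call the data admissible if they satisfy A1–A3 and $P\le\bar P$. There is an absolute constant $c>0$ such that the following hold.*

*(a) Take the constant profile, $\gamma<1$, $\Lambda=\max\{1,N^{-1}\log(1/\mu)\}$ and $T\ge36\Lambda/\mu$. For every online algorithm, there are admissible data with*
$$\mathbb E R\ge c\min\{MD\bar P,\ MV/\Lambda,\ HnT\}.$$

*(b) Take the growing profile, $n\ge M/\beta$ and $T\ge(M/\beta)^2$. For every online algorithm, there are admissible data with*
$$\mathbb ER\ge c\min\{MD\bar P,\ MV\}.$$

*(c) In the setting of (a), if $T\ge\bar P/(\alpha\beta D)$, there are admissible data on which Algorithm 1 has $R\ge cD\bar P/\alpha$.*

*Proof.* Below, $\gtrsim$ hides absolute constants. In (a) and (b), the data are random and every realization is admissible, so it suffices to bound the average regret.

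**Step 1: the data.** The discrete cosine basis provides orthonormal vectors $e_1,\dots,e_{N-1}\in\mathbb R^{N-1}$, with $e_1$ constant, whose entries have magnitude at most $\sqrt{2/(N-1)}$. It also provides orthonormal $o_1,\dots,o_{N+1}\in\mathbb R^C$ with entries of magnitude at most $\sqrt{2/C}$. Let $Q$ have rows $o_1,\dots,o_{N-1}$. With $\beta_0=0$, set
$$x_i=\sqrt\beta\,o_N,\qquad Y_{-i}^t=\sqrt{\beta_t-\gamma\beta_{t-1}}\;Q+\zeta_t\,e_{l_t}o_{N+1}^\top,\qquad y_t=\eta_t\,o_{N+1},$$
and let the other rows of $X$ vanish.

Put $\theta=D/2$. Put $\omega=\mu\beta$ for the constant profile and $\omega=\beta$ for the growing one. Given $\nu\le M/64$, three kinds of frames are used:

- an *idle* frame has $\zeta_t=\eta_t=0$;
- a *regular* frame has $\zeta_t^2=\omega$ and $\zeta_t\eta_t=\omega\theta$;
- an *outlier* has $\zeta_t^2=\omega+\nu$ and $\zeta_t\eta_t=\omega\theta$.

Since $M\ge512\beta$, we have $\zeta_t^2\le M/32\le(N-1)H/16$. Also $\eta_t^2\le\omega\theta^2\le H/4$ and $\beta_t-\gamma\beta_{t-1}\le\beta\le H/8$. Hence A1 holds.

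In the coordinates $\chi_l=e_l^\top a$, up to an additive constant,
$$h_t(v)=\sum_l\big(\tfrac12\phi_{l,t}\chi_l^2-r_{l,t}\chi_l\big)+\lambda\|a\|_1+\tfrac12\beta n_tb_{ii}^2,$$
where
$$\phi_{l,t}=\beta_t+\sum_{\tau\le t,\ l_\tau=l}\gamma^{t-\tau}\zeta_\tau^2,\qquad r_{l,t}=\sum_{\tau\le t,\ l_\tau=l}\gamma^{t-\tau}\zeta_\tau\eta_\tau .$$
Thus A2 holds, and A3 reduces to $\phi_{l,t}\le L_f$. At the minimizer, $b_{ii}=0$, and the numbers $r_{l,t}-\phi_{l,t}\chi_{l,t}^\star$ are the coordinates of a subgradient of $\lambda\|\cdot\|_1$. In particular,
$$|r_{l,t}-\phi_{l,t}\chi^\star_{l,t}|\le\lambda\sqrt N\le\beta\theta/10. \tag{15}$$

**Step 2: the path length.** Take the constant profile, for which $|r_{l,t}|\le\beta\theta$. Set $\phi_{l,0}=\beta$, $r_{l,0}=0$ and $v_0^\star=0$, and let $\Delta$ denote the increment from $t-1$ to $t$. Monotonicity of the subdifferential gives
$$\sum_l\Delta\chi_l^\star\,\Delta(\phi_l\chi_l^\star)\le\sum_l\Delta\chi_l^\star\,\Delta r_l .$$
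Let $\underline\phi_l\le\overline\phi_l$ be the two consecutive values of $\phi_l$. By (15), $|\phi_l\chi_l^\star|\le1.1\beta\theta$ at both times, so
$$\big|\underline\phi_l\Delta\chi_l^\star-\Delta(\phi_l\chi_l^\star)\big|\le1.1\beta\theta\big(1-\underline\phi_l/\overline\phi_l\big)\le2.2\beta\theta\,\underline\phi_l^{1/2}\,\big|\Delta\phi_l^{-1/2}\big|.$$
Combine the two displays, apply the Cauchy–Schwarz inequality with weights $\underline\phi_l$, and use $\underline\phi_l\ge\beta$. This gives
$$\|\Delta v^\star\|\le\sum_l\Big(|\Delta r_l|/\beta+2.2\,\theta\sqrt\beta\,\big|\Delta\phi_l^{-1/2}\big|\Big). \tag{16}$$

**Step 3: the cost of an outlier.** We use a two-point argument, as in [17]. Consider $2K$ consecutive frames along $e_l$. All are regular except for one outlier, whose position is uniform and independent of the past.

Condition on the past and on the randomness of the algorithm. At each of the first $K$ positions, the outlier occurs there with probability $1/(2K)$ and occurs later with probability at least $1/2$. The estimate is the same in both events.

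Suppose that $\phi_{l,t}\ge\phi$ in the second event, and that $\chi_{l,t}^\star$ differs by at least $\delta$ between the two events. By (3), the expected regret of that frame is at least $\frac14\min\{\frac\phi2,\frac{\phi+\nu}{2K}\}\delta^2$. If this holds at all $K$ positions, the interval contributes at least
$$\tfrac18\min\{K\phi,\ \phi+\nu\}\,\delta^2. \tag{17}$$

**Step 4: proof of (a).** Let $K_0=\lceil8\Lambda/\mu\rceil$ and
$$m=\min\Big\{\Big\lfloor\frac{\bar P}{6D}\Big\rfloor,\Big\lfloor\frac T{4K_0}\Big\rfloor\Big\}\ge1,\qquad K=\Big\lfloor\frac T{4m}\Big\rfloor\ge K_0,\qquad \nu=\min\Big\{\frac M{64},K\beta\Big\}\ge8\beta .$$
Use $m$ blocks of $4K$ frames, followed by idle frames. The blocks cycle through the directions $e_1,\dots,e_{N-1}$. The first half of each block is regular, and the second half is an interval as in Step 3.

When a second half begins, the $k$-th most recent outlier in its direction is at least $4K(k(N-1)-1)+2K\ge kNK$ frames old. Moreover, $e^{-\mu NK/2}\le\min\{\mu,e^{-\mu K}\}$. From then on, these earlier outliers contribute to $\phi_l$ at most
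$$\nu\sum_{k\ge1}\gamma^{kNK}\le2K\beta e^{-\mu NK}\le2\beta\mu Ke^{-\mu K}\le\beta .$$
Hence $\phi_{l,t}\le3\beta+\nu\le L_f$ at all times.

In a second half, $0.9\beta\theta\le r_l\le\beta\theta$. Before the outlier, $\phi_l\le3\beta$, so (15) gives $\chi_l^\star\ge0.8\theta/3$. At the outlier, $\phi_l\ge9\beta$, so $\chi_l^\star\le1.1\theta/9$. Thus (17) applies with $\phi=\beta$ and $\delta=\theta/7$, and
$$\mathbb ER\gtrsim m\nu D^2\gtrsim\min\{mM,\ T\beta\}D^2 .$$
Since $m\gtrsim\min\{\bar P/D,\mu T/\Lambda\}$, $\mu TD^2\ge V/2$ and $\beta D^2=Hn$, this is the claimed bound.

It remains to check the path length. The sequences $r_l$ and $\phi_l$ are monotone while their inputs are constant. Each block, together with the subsequent pause of its direction, creates two monotone pieces of $r_l$, each of variation at most $\beta\theta$. It creates at most four monotone pieces of $\phi_l^{-1/2}$, each of variation at most $\beta^{-1/2}$. By (16), $P\le10.8\,m\theta\le\bar P$.

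**Step 5: proof of (b).** Use only the direction $e_1$, with $\nu=M/64$ and $K=\lceil\nu/\beta\rceil\le M/(32\beta)$. For $j=1,\dots,m$, let $I_j=(2Kj,2K(j+1)]$ be an interval as in Step 3, and let all other frames be regular. The number $m$ is chosen below. Since $2K\mu\le2K/n\le1/16$, we have $n_{2K}\ge K$. Thus $\beta_t\ge\nu$ for $t\ge2K$.

Let $\lambda'=\lambda\sqrt{N-1}$. Then $\lambda\|a\|_1\ge\lambda'|\chi_1|$, with equality when $a$ is parallel to $e_1$. The minimizer therefore lies on that line, at
$$\chi_t^\star=\frac{\theta-\lambda'/\beta_t}{2+\nu O_t/\beta_t},$$
where $O_t$ is the sum of $\gamma^{t-\tau}$ over the outliers $\tau\le t$. This value does not decrease in a regular frame.

The weight of an outlier is at most the average weight over the next interval, once that interval has elapsed. Hence $O_t\le1+n_t/(2K)$ before the outlier of the current interval, and at that time $2\beta_t\le\phi_{1,t}\le4\beta_t$. At all times $\phi_{1,t}\le5\beta_t\le L_f$.

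Put $\tau_j=\nu/\beta_{2K(j+1)}\le1$. Since $n_{2t}\le2n_t$, we have $\tau_j\le\nu/\beta_t\le2\tau_j$ on $I_j$. Let $\phi$ be the curvature that a regular frame would produce. Compared with such a frame, an outlier in $I_j$ lowers $\chi_t^\star$ by
$$\frac{(\beta_t\theta-\lambda')\,\nu}{\phi(\phi+\nu)}\in\Big[\frac{\theta\tau_j}{25},\ \frac{\theta\tau_j}2\Big].$$
Write $\Sigma=\sum_{j\le m}\tau_j$. Then $P\le\theta(\frac12+\Sigma)$. Applying (17) with $\phi=\nu/\tau_j$ gives $\mathbb ER\gtrsim MD^2\Sigma$.

Choose the largest $m\le\lfloor T/(2K)\rfloor-1$ for which $\Sigma\le\bar P/D$, so that $P\le\bar P$. Either $\Sigma\ge\bar P/D-1\gtrsim\bar P/D$, or all available intervals are used. In the latter case, note that $\tau_j\ge\frac14\max\{\frac1{j+1},2K\mu\}$ and $K\le\sqrt T/32$. These give
$$\Sigma\gtrsim1+\log T+\mu T\ge V/D^2,$$
which proves (b).

**Step 6: proof of (c).** Here $1/(\alpha\beta)\ge512n\ge500/\mu$, so $K=\lfloor1/(100\alpha\beta)\rfloor\ge4/\mu$. Use $m=\lfloor\bar P/(6D)\rfloor$ pairs of phases along $e_1$, followed by idle frames. Each phase consists of $2K$ regular frames, and the sign of $\eta_t$ is reversed in the second phase of each pair.

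The pairs fit within the horizon, and $\phi_{l,t}\le2\beta$. By (16), $P\le(4m+5.4)\theta\le\bar P$. In the second half of each phase, $r_{1,t}$ is within $2e^{-4}\beta\theta$ of $\pm\beta\theta$. By (15), $\chi_{1,t}^\star$ then has the sign of the phase and magnitude at least $D/5$.

The iterates of Algorithm 1 have $b_{ii}=0$ and $\|v_t\|\le D$. Each step thus has length at most
$$\alpha(2\beta D+\beta\theta+\lambda\sqrt N)\le3\alpha\beta D .$$
Over one pair, the estimate moves by at most $0.12D$. It is therefore at distance at least $0.08D$ from the minimizer throughout one of the two second halves. By (3), $R\gtrsim mK\beta D^2\gtrsim D\bar P/\alpha$. ∎

**Remarks.** Under the conditions of Theorem 3(a), if $N\ge\log\frac1{1-\gamma}$, the minimax regret for the assumptions of [3] is
$$\Theta\Big(\min\Big\{M\sqrt{\frac{H}{\beta(1-\gamma)}}\;\bar P,\ \ \frac{MHT}\beta,\ \ \frac{HT}{1-\gamma}\Big\}\Big),$$
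with absolute implied constants. For smaller $N$, a factor $\Lambda$ separates the bounds in the middle term only, so the path-length coefficient is still optimal. Part (b) shows that (14) is optimal, and part (c) shows that Theorem 1 cannot be improved for Algorithm 1. The lower bounds concern a single node, and they do not address the number of inner steps that is necessary.

## IV. Numerical Results

The table evaluates the three path-length coefficients from their formulas; no simulation is involved. The parameters are $N=10$, $C=20$, $B_{xy}=1$, $\beta=0.02$ (constant profile) and $\lambda=0$, which is the value most favorable to (2). The horizon is long, so that $n\approx1/\mu$. The smoothness constant is $L_f=NH/\mu$, as guaranteed by A1, and $\alpha=1/L_f$.

| $\gamma$ | $D_h$ from [3] | Theorem 1 | Theorem 2 | Inner steps |
|---|---|---|---|---|
| 0.9 | $6.3\cdot10^{12}$ | $1.0\cdot10^6$ | $6.2\cdot10^5$ | 7 |
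| 0.99 | $6.3\cdot10^{15}$ | $3.2\cdot10^7$ | $2.0\cdot10^6$ | 20 |
| 0.999 | $6.3\cdot10^{18}$ | $1.0\cdot10^9$ | $6.2\cdot10^6$ | 64 |

The coefficients grow as $n^3$, $n^{3/2}$ and $n^{1/2}$, respectively. By (5), no admissible choice of $L_f$ grows more slowly with $n$ than the one used here.

## V. Conclusion

The worst-case dynamic regret of SEM topology tracking has been characterized in terms of the path length, the horizon, the forgetting factor and the data bounds. The proximal gradient tracker has a path-length coefficient of exact order $D/\alpha$. The minimax coefficient is $MD$, which involves the curvature of only one frame, and it is attained with a number of gradient steps that does not grow with the condition number. The same algorithm has optimal guarantees that do not depend on the path length, apart from a logarithmic gap when $N<\log\frac1{1-\gamma}$. Whether one gradient step per frame can attain the minimax rate is left open.
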